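# A Short Proof of Selection Consistency for the Tailored Lasso in VECM

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short, self-contained proof of the rank and lag selection theorems for the elementwise adaptive Lasso of Chen and Schienle (2019). Both follow from one elementary lemma on penalized quadratic forms, which needs only bounds in probability for the nonstationary components. The lag theorem is obtained as stated. The rank theorem is not true in its printed generality: its limit covariance omits a term when the rank exceeds one, exponents below one need a further tuning condition, and ties in the pivoting matter. We prove the corrected theorem, characterize when the printed covariance is right, and show that none of the corrections can be dropped.

*JEL classification:* C32, C52
*Keywords:* cointegration, VECM, adaptive Lasso, QR decomposition, model selection

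## 1 Introduction

Fitting a vector error correction model (VECM) requires a choice of cointegration rank and lags, and the number of candidates grows quickly with the dimension. Chen and Schienle (2019), henceforth CS, make both choices by adaptive Lasso. For the rank, they rotate the lagged levels by the orthogonal factor of a pivoted QR decomposition of the least squares estimate, and they penalize the triangular factor entry by entry. Their main result is that this recovers the zero pattern, and hence the rank, with asymptotically normal estimates of the non-zero entries. This is their Theorem 3.2. Their Theorem 3.1 is the case without lagged differences, and their Theorem 3.3 is the counterpart for lags.

In this paper, we prove these results by one argument. After completing the square, each criterion is a quadratic form plus a penalty. We minimize it over the true support. The gradient at that point is bounded in probability, whereas the penalty weights off the support diverge. The restricted minimizer is therefore the Lasso estimate itself, which gives its support and its distribution at once.

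The proof in CS derives the joint limit law of the pre-estimate, including stochastic integrals. It then passes to a limit criterion with infinite values, invokes convergence of minimizers, and adds a separate argument for the support. None of these steps is needed here, nor is a case distinction by rank. We use no lemma of CS and cite no cointegration asymptotics. The only limit theorems required are the ergodic theorem and the central limit theorem for stationary martingale differences.

The printed rank theorem has to be corrected in three places.

1. **Covariance.** For rank $r\ge2$, estimating the rotation adds a positive semidefinite term $\Omega$ to the limit covariance. We determine exactly when $\Omega=0$.
2. **Tuning.** The proof in CS uses $T^{\gamma-1}\lambda_T\to\infty$. Their hypotheses imply this for $\gamma\ge1$, which covers all their simulations. For $\gamma<1$ it must be added. With a common tuning parameter it is necessary.
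3. **Ties.** If pivoting the true matrix involves ties, its triangular factor is not unique. The selection statement then holds when the ties are broken as in the sample.

The ingredients have precedents. The argument of CS follows Knight and Fu (2000) and Zou (2006), with moment limits from Ahn and Reinsel (1990). The closest VECM procedures are the groupwise ones of Liao and Phillips (2015) and Liang and Schienle (2019). Penalizing a quadratic form centered at a pre-estimate is the approach of Wang and Leng (2007), developed for general and mixed rates by Suzuki and Yoshida (2018) and De Gregorio and Iafrate (2020). Our Lemma 3.1 is a variant of their results, proved by the primal-dual witness method (Zhao and Yu, 2006; Wainwright, 2009). The additional tuning condition is known for unit root regressors (Kock, 2016; Lee et al., 2022). Our change of state variables is a form of the Granger representation (Johansen, 1995; Hansen, 2005), and the split into triangular and skew-symmetric parts is standard in QR perturbation theory (Chang et al., 1997). Our contribution is the short route through these ideas, together with the corrections. All comments on CS refer to the version of February 18, 2019. We make no claim about the later treatment in Chen and Schienle (2022).

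Section 2 introduces the model and the estimators. Section 3 states the main results, and Section 4 shows that the corrections are needed. Proofs are in the Appendix. We write $\|a\|_J^2=a'Ja$, and $\|\cdot\|_F$ for the Frobenius norm. For an index set $\mathcal A$, $a_{\mathcal A}$ is the subvector, $J_{\mathcal A}$ the principal submatrix, and $J_{\mathcal A}^{-1}=(J_{\mathcal A})^{-1}$. "With probability approaching one" is abbreviated w.p.a.1. Inverses of sample matrices need only exist w.p.a.1.

## 2 Model and Estimation

### 2.1 Pre-estimates

For fixed $m\ge1$ and $P\ge0$, let the $m$-dimensional series $Y_t$ satisfy

$$\Delta Y_t=\Pi Y_{t-1}+\sum_{k=1}^PB_k\Delta Y_{t-k}+u_t,\qquad Y_t=0\ \text{ for }t\le0. \tag{1}$$

Here $\Pi=\alpha\beta'$ has rank $r<m$, the matrix $S=[\beta,\beta_\perp]$ is orthogonal, and the columns of $\alpha_\perp$ are a basis of the null space of $\alpha'$. The special case of CS is $P=0$. When $P=0$ or $r=0$, the corresponding blocks below are empty. The assumptions are those of CS.

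**Assumption 2.1.** *The $u_t$ are i.i.d. $\mathcal N(0,\Sigma_u)$ with $\Sigma_u$ positive definite.*

**Assumption 2.2.** *The polynomial $\det\big((1-z)I_m-\Pi z-\sum_kB_k(1-z)z^k\big)$ has $m-r$ roots on the unit circle, counted with multiplicity, and all other roots outside it. The matrix $\Lambda=\alpha_\perp'(I_m-\sum_kB_k)\beta_\perp$ is nonsingular.*

Put $B=[B_1,\dots,B_P]$ and $\Delta X_{t-1}=[\Delta Y_{t-1}',\dots,\Delta Y_{t-P}']'$. With the observations $t=1,\dots,T$ as columns, (1) reads $\Delta Y=\Pi Y_{-1}+B\Delta X+U$. Let $[\widetilde\Pi,\widetilde B]$ be the least squares estimate, and set

$$M=I_T-\Delta X'(\Delta X\Delta X')^{-1}\Delta X,\qquad C=I_T-Y_{-1}'(Y_{-1}Y_{-1}')^{-1}Y_{-1}.$$

By the Frisch–Waugh theorem, $\widetilde\Pi$ is also the coefficient in the regression of $\Delta YM$ on $Y_{-1}M$, and $\widetilde B$ that in the regression of $\Delta YC$ on $\Delta XC$.

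Let $\Gamma_t=[Y_{t-1}'\beta,\Delta X_{t-1}']'$ and define

$$\Sigma_{\Gamma\Gamma}=\operatorname*{plim}_{T\to\infty}\frac1T\sum_{t=1}^T\Gamma_t\Gamma_t'=\begin{pmatrix}\Sigma_{zz}&\Sigma_{zx}\\ \Sigma_{xz}&\Sigma_{xx}\end{pmatrix}.$$

Its Schur complements are $\Sigma_{z.x}=\Sigma_{zz}-\Sigma_{zx}\Sigma_{xx}^{-1}\Sigma_{xz}$ and $\Sigma_{x.z}=\Sigma_{xx}-\Sigma_{xz}\Sigma_{zz}^{-1}\Sigma_{zx}$. CS denote them by $\Sigma_{z1z1.\Delta x}$ and $\Sigma_{\Delta x\Delta x.z1}$. We partition $m\times m$ matrices after row and column $r$, and put

$$D_T=\operatorname{diag}(\sqrt T I_r,TI_{m-r}),\qquad [E_1,E_2]=(\widetilde\Pi-\Pi)SD_T,\qquad G=D_T^{-1}S'Y_{-1}MY_{-1}'SD_T^{-1}.$$

**Lemma 2.1.** *Under Assumptions 2.1 and 2.2, $\Sigma_{\Gamma\Gamma}$ exists and is positive definite, and the least squares residual covariance is consistent for $\Sigma_u$. With $J=\Sigma_{z.x}\otimes\Sigma_u^{-1}$ and $J^{lag}=\Sigma_{x.z}\otimes\Sigma_u^{-1}$:*

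1. *$\operatorname{vec}E_1\to_d\mathcal N(0,J^{-1})$ and $E_2=O_p(1)$.*
2. *$G=\operatorname{diag}(\Sigma_{z.x},G_2)+o_p(1)$, where $G_2$ and $G_2^{-1}$ are $O_p(1)$.*
3. *$\sqrt T\operatorname{vec}(\widetilde B-B)\to_d\mathcal N(0,(J^{lag})^{-1})$ and $T^{-1}\Delta XC\Delta X'\to_p\Sigma_{x.z}$.*

### 2.2 Rank and lag criteria

Let $\Pi'=SR$ and $\widetilde\Pi'=\widetilde S\widetilde R$ be QR decompositions with column pivoting. That is, each Gram–Schmidt step picks a column farthest from the span of those already picked. We keep the columns of $R$ and $\widetilde R$ in their original order. These matrices become upper triangular, with nonnegative diagonal, when the columns are put in pivot order. From now on $\beta$ consists of the first $r$ columns of this $S$, so that $R'=[\alpha,0]$.

Let $\widetilde\Sigma_u$ be $\Sigma_u$ or any consistent positive definite estimate of it, and fix $\gamma>0$. The estimates $\widehat R$ and $\widehat B$ of CS minimize, over $\rho$ and $b=[b_1,\dots,b_P]$ respectively,

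$$\big\|\widetilde\Sigma_u^{-1/2}(\Delta Y-\rho'\widetilde S'Y_{-1})M\big\|_F^2+\sum_{i,j}\lambda^{rank}_{i,j,T}\frac{|\rho(i,j)|}{|\widetilde R(i,j)|^\gamma}, \tag{2}$$

$$\big\|\widetilde\Sigma_u^{-1/2}(\Delta Y-b\Delta X)C\big\|_F^2+\sum_{k,i,j}\lambda^{lag,k}_{i,j,T}\frac{|b_k(i,j)|}{|\check B_k(i,j)|^\gamma}. \tag{3}$$

A zero denominator constrains the coefficient to be zero. The pre-estimate $\check B$ is the ridge estimate

$$\check B=\Delta YC\Delta X'(\Delta XC\Delta X'+\nu_TI)^{-1},\qquad 0\le\nu_T=o_p(\sqrt T),$$

which equals $\widetilde B$ for $\nu_T=0$.

Call the list of the first $r$ pivots a *pivot sequence*. W.p.a.1, the pivot sequence of $\widetilde\Pi'$ is one of those of $\Pi'$. To see this, suppose that $j_1,\dots,j_k$ with $k<r$ begins a pivot sequence of $\Pi'$. These columns are linearly independent, so the distance of any column from their span is continuous at $\Pi'$. A column that is not farthest for $\Pi'$ is thus not farthest for nearby matrices. The claim follows by induction on $k$, since $\widetilde\Pi\to_p\Pi$.

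There are finitely many pivot sequences, so it suffices to study one fixed pivot sequence $\pi$ of $\Pi'$, imposed on both decompositions. Write $X_\pi$ for the rows of $X$ listed in $\pi$. Then $L=\alpha_\pi$ is lower triangular with positive diagonal. For an $m\times r$ matrix $X$, let $K(X)$ be the unique skew-symmetric matrix for which

$$L^{-1}X_\pi+K(X)\quad\text{is lower triangular.}$$

The map $K$ is linear. Finally, put

$$H=S'\widetilde S,\qquad \Xi=[\Xi_1,\Xi_2]=(\widetilde R'-R')D_T,\qquad \widetilde G=D_T^{-1}\widetilde S'Y_{-1}MY_{-1}'\widetilde SD_T^{-1}.$$

**Lemma 2.2.** *Let Assumptions 2.1 and 2.2 hold and fix $\pi$. Then $H_{22}'H_{22}\to_pI_{m-r}$,*

$$\Xi_1=E_1+\alpha K(E_1)+o_p(1),\qquad \Xi_2=O_p(1),\qquad \widetilde G=\operatorname{diag}(\Sigma_{z.x},H_{22}'G_2H_{22})+o_p(1).$$

*In particular, $\Xi$, $\widetilde G$ and $\widetilde G^{-1}$ are $O_p(1)$.*

## 3 Technical Results

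### 3.1 Model Selection Consistency for a quadratic criterion

The next lemma contains everything we need about the Lasso. Its matrix $J_T$ need not converge.

**Lemma 3.1.** *Fix $\gamma>0$ and $\theta\in\mathbb R^n$ with support $\mathcal A$. Let $D=\operatorname{diag}(d_1,\dots,d_n)$ with all $d_j\to\infty$ as $T\to\infty$, and let $\widehat\theta$ minimize over $\vartheta$*

$$\|D(\vartheta-\widetilde\theta)\|_{J_T}^2+\sum_j\lambda_j|\vartheta_j|/|\check\theta_j|^\gamma ,$$

*where $J_T$ is positive definite and $\lambda_j\ge0$. Suppose that $J_T$, $J_T^{-1}$, $y=D(\widetilde\theta-\theta)$ and $D(\check\theta-\theta)$ are $O_p(1)$, and that*

$$\lambda_j/d_j\to0\quad(j\in\mathcal A),\qquad \lambda_jd_j^{\gamma-1}\to\infty\quad(j\notin\mathcal A).$$

*Then $\widehat\theta$ has support $\mathcal A$ w.p.a.1, and*

$$\big(D(\widehat\theta-\theta)\big)_{\mathcal A}=(J_T)_{\mathcal A}^{-1}(J_Ty)_{\mathcal A}+o_p(1).$$

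### 3.2 Model Selection Consistency for the VECM

Let $\mathcal A$, $\widehat{\mathcal A}$, $\mathcal B$ and $\widehat{\mathcal B}$ be the supports of $\operatorname{vec}R'$, $\operatorname{vec}\widehat R'$, $\operatorname{vec}B$ and $\operatorname{vec}\widehat B$. Note that $\mathcal A\subseteq\{1,\dots,mr\}$. Let $\mathcal E$ be an $m\times r$ matrix with $\operatorname{vec}\mathcal E\sim\mathcal N(0,J^{-1})$, and define

$$\eta=J_{\mathcal A}^{-1}\big(J\operatorname{vec}(\alpha K(\mathcal E))\big)_{\mathcal A},\qquad \Omega=\operatorname{Var}(\eta).$$

**Theorem 3.1.** *Let Assumptions 2.1 and 2.2 hold. Suppose that for all $i,j$*

$$\lambda^{rank}_{i,j,T}/\sqrt T\to0,\qquad T^{(\gamma-1)/2}\lambda^{rank}_{i,j,T}\to\infty . \tag{4}$$

*If $\gamma<1$, suppose also that*

$$T^{\gamma-1}\lambda^{rank}_{i,j,T}\to\infty\quad\text{for }i>r. \tag{5}$$

*Then the minimizer of (2) has the following properties.*

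1. *$\mathbb P(\widehat{\mathcal A}=\mathcal A)\to1$, where any ties in the pivoting of $\Pi'$ are broken as in the sample. In particular, $\mathbb P(\operatorname{rank}\widehat R=r)\to1$.*
2. *Let $r>0$, and let the pivot sequence of $\Pi'$ be unique or imposed on both decompositions. Then*
$$\sqrt T\operatorname{vec}(\widehat R'-R')_{\mathcal A}\to_d\mathcal N(0,J_{\mathcal A}^{-1}+\Omega).$$
3. *$\Omega=0$ if and only if $\operatorname{vec}(\Sigma_u^{-1}\alpha K_0\Sigma_{z.x})_{\mathcal A}=0$ for every skew-symmetric $r\times r$ matrix $K_0$. This always holds for $r=1$.*

Condition (4) is the hypothesis of CS, and it implies (5) when $\gamma\ge1$. Their covariance is $J_{\mathcal A}^{-1}J_{\mathcal A}J_{\mathcal A}^{-1}=J_{\mathcal A}^{-1}$. Parts 2 and 3 therefore establish their limit in exactly the cases where it is true.

The lag theorem needs no correction.

**Theorem 3.2.** *Let Assumptions 2.1 and 2.2 hold, and let all $\lambda^{lag,k}_{i,j,T}$ satisfy the two conditions in (4). Then the minimizer of (3) satisfies $\mathbb P(\widehat{\mathcal B}=\mathcal B)\to1$ and*

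$$\sqrt T\operatorname{vec}(\widehat B-B)_{\mathcal B}\to_d\mathcal N\big(0,(J^{lag})_{\mathcal B}^{-1}\big).$$

## 4 Extensions

Nothing in this section is used in the proofs of Theorems 3.1 and 3.2.

### 4.1 Sharpness of the rank theorem

Equation (20) of CS treats the residual at the true $R$ as $U$. For $P=0$ that residual is $U+R'(S-\widetilde S)'Y_{-1}$. The cointegration space is estimated at rate $T$, but for $r\ge2$ the basis within it is estimated only at rate $\sqrt T$. This is the origin of $\Omega$.

For two examples, take $P=0$, $\Sigma_u=I_3$ and

$$\Pi=-\begin{pmatrix}1&0&0\\ a&b&0\\ c&0&0\end{pmatrix},\qquad 0<b<1 .$$

Then $r=2$. The eigenvalues of $I_3+\Pi$ are $0$, $1-b$ and $1$, and we may take $\alpha_\perp=(-c,0,1)'$ and $\beta_\perp=e_3$. Thus Assumption 2.2 holds.

**Example 4.1 (covariance).** Let $(a,b,c)=(\frac12,\frac12,0)$. The pivot sequence $(1,2)$ is unique, and $\beta=-[e_1,e_2]$. From $Y_{1,t}=u_{1,t}$ and $Y_{2,t}=\frac12(Y_{2,t-1}-Y_{1,t-1})+u_{2,t}$ we get $\Sigma_{zz}=\operatorname{diag}(1,\frac53)$, so $J$ is diagonal. With $k=\mathcal E(1,2)\sim\mathcal N(0,\frac35)$,

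$$K(\mathcal E)=\begin{pmatrix}0&-k\\ k&0\end{pmatrix},\qquad \eta=(0,\,k/2,\,-k/2)'.$$

The three non-zero entries of $R'$ are thus estimated with limit variances $1,\frac{23}{20},\frac34$. The formula of CS gives $1,1,\frac35$. No other orthonormal basis $\beta$ repairs that formula, because its last two variances always sum to $\operatorname{tr}\Sigma_{zz}^{-1}=\frac85$.

**Example 4.2 (ties).** Let $(a,b,c)=(\frac35,\frac45,\frac12)$. Both $(1,2)$ and $(2,1)$ are pivot sequences. They give

$$\alpha=\begin{pmatrix}1&0\\ 3/5&4/5\\ 1/2&0\end{pmatrix}\quad\text{and}\quad\alpha=\begin{pmatrix}3/5&4/5\\ 1&0\\ 3/10&2/5\end{pmatrix}.$$

By Lemma 2.1, $\sqrt T$ times the difference of the squared norms of the first two rows of $\widetilde\Pi$ has a nondegenerate centered normal limit. Hence, by Theorem 3.1, $|\widehat{\mathcal A}|$ equals $4$ or $5$, each with limiting probability $\frac12$. No fixed choice of $R$ makes the selection statement true.

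The additional tuning condition is also forced.

**Proposition 4.1.** *Let Assumptions 2.1 and 2.2 hold, with the pivot sequence unique or imposed. Let $\lambda^{rank}_{i,j,T}=\lambda_T$ satisfy (4). Then $\mathbb P(\widehat{\mathcal A}=\mathcal A)\to1$ if and only if $T^{\gamma-1}\lambda_T\to\infty$.*

For instance, $\gamma=\frac12$ and $\lambda_T=T^{0.4}$ satisfy the hypotheses of CS but do not give consistent selection.

### 4.2 Model Selection with Non-Gaussian Error Terms

The proofs of Theorems 3.1 and 3.2 use normality of $u_t$ only for the convergence (9) below. For i.i.d. errors with mean zero and positive definite covariance, (9) follows from Donsker's theorem and the continuous mapping theorem. Both theorems therefore hold for such errors as well.

## A Proofs

Sums over $t$ run from $1$ to $T$. We use the central limit theorem of Billingsley (1961) in vector form: if $\xi_t$ is a stationary, ergodic, square integrable martingale difference sequence, then $T^{-1/2}\sum_t\xi_t\to_d\mathcal N(0,\operatorname{Var}\xi_1)$.

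### Proof of Lemma 2.1

*1. A stable VAR and a random walk.* Put $W_t=\alpha_\perp'(Y_t-\sum_kB_kY_{t-k})$. By (1), $W_0=0$ and $\Delta W_t=\alpha_\perp'u_t$. Substituting $Y_{t-1-k}=Y_{t-1}-\Delta Y_{t-1}-\dots-\Delta Y_{t-k}$ and $I_m=\beta\beta'+\beta_\perp\beta_\perp'$ gives

$$W_{t-1}=\Lambda\beta_\perp'Y_{t-1}+\Lambda_1\Gamma_t \tag{6}$$

for a constant matrix $\Lambda_1$. Since $\Delta Y_t=[\alpha,B]\Gamma_t+u_t$ and $\beta'Y_t=\beta'Y_{t-1}+\beta'\Delta Y_t$, we also have $\Gamma_{t+1}=F\Gamma_t+F_0u_t$ for constant $F$ and $F_0$.

By (6), $(\Gamma_t,W_{t-1})$ is an invertible linear function of $(Y_{t-1},\dots,Y_{t-P-1})$. The companion matrix of (1) is therefore similar to $\operatorname{diag}(F,I_{m-r})$, and the polynomial in Assumption 2.2 equals $(1-z)^{m-r}\det(I-zF)$. Hence all eigenvalues of $F$ lie strictly inside the unit circle.

*2. Moments.* The process $\Gamma_t$ differs from the stationary solution of its recursion by a geometrically decaying term. The ergodic theorem and the central limit theorem give

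$$\frac1T\sum_t\Gamma_t\Gamma_t'\to_p\Sigma_{\Gamma\Gamma},\qquad \frac1{\sqrt T}\sum_t\operatorname{vec}(u_t\Gamma_t')\to_d\mathcal N(0,\Sigma_{\Gamma\Gamma}\otimes\Sigma_u). \tag{7}$$

Here $\Sigma_{\Gamma\Gamma}=\sum_{j\ge0}F^jF_0\Sigma_uF_0'(F')^j\succeq\operatorname{Var}\Gamma_{P+2}$. The last matrix is positive definite, because $(\Gamma_{P+2},W_{P+1})$ is an invertible linear function of $(Y_1,\dots,Y_{P+1})$ and hence of $(u_1,\dots,u_{P+1})$.

Next,

$$\sum_tu_tW_{t-1}'=O_p(T),\qquad \sum_t\Gamma_tW_{t-1}'=O_p(T). \tag{8}$$

The first sum has centered, uncorrelated terms with second moments $O(t)$. For the second, summing the recursion for $\Gamma_{t+1}W_t'$ gives

$$(I-F)\sum_t\Gamma_tW_{t-1}'=F_0\sum_tu_tW_{t-1}'+\sum_t\Gamma_{t+1}u_t'\alpha_\perp-\Gamma_{T+1}W_T'=O_p(T),$$

and $I-F$ is invertible.

Finally, $(W_t/\sqrt T)_{t\le T}$ has the law of $(\mathbb W(t/T))_{t\le T}$, where $\mathbb W$ is a Brownian motion with covariance $\alpha_\perp'\Sigma_u\alpha_\perp$. Convergence of Riemann sums gives

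$$\frac1{T^2}\sum_tW_{t-1}W_{t-1}'\to_d\int_0^1\mathbb W\mathbb W'\,ds. \tag{9}$$

The limit is almost surely positive definite, since $\mathbb W$ is continuous and its values at $m-r$ distinct positive times almost surely span $\mathbb R^{m-r}$.

*3. Normal equations.* Let $V$ be $V_1=T^{-1/2}[\Gamma_1,\dots,\Gamma_T]$ stacked on $V_2=T^{-1}\beta_\perp'Y_{-1}$, and put $G_2=V_2V_2'$. By (6),

$$\Lambda V_2=T^{-1}[W_0,\dots,W_{T-1}]-T^{-1/2}\Lambda_1V_1. \tag{10}$$

So (7)–(9) show that $UV'$, $G_2$ and $G_2^{-1}$ are $O_p(1)$, and that

$$VV'=\operatorname{diag}(\Sigma_{\Gamma\Gamma},G_2)+o_p(1). \tag{11}$$

The normal equations read $[E_1,\sqrt T(\widetilde B-B),E_2]\,VV'=UV'$. Thus

$$[E_1,\sqrt T(\widetilde B-B)]=UV_1'\Sigma_{\Gamma\Gamma}^{-1}+o_p(1),\qquad E_2=UV_2'G_2^{-1}+o_p(1). \tag{12}$$

By (7), the vectorized first expression has the limit $\mathcal N(0,\Sigma_{\Gamma\Gamma}^{-1}\otimes\Sigma_u)$. The diagonal blocks of $\Sigma_{\Gamma\Gamma}^{-1}$ are $\Sigma_{z.x}^{-1}$ and $\Sigma_{x.z}^{-1}$, which gives both normal limits. The matrices $G$ and $T^{-1}\Delta XC\Delta X'$ are Schur complements in $VV'$, so the claims about them follow from (11). The residual sum of squares is $UU'-UV'(VV')^{-1}VU'=UU'+O_p(1)$, which gives consistency for $\Sigma_u$. □

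### Proof of Lemma 2.2

All claims follow from the identity

$$\widetilde R'H'=\widetilde\Pi S=[\alpha+T^{-1/2}E_1,\ T^{-1}E_2]. \tag{13}$$

The rows $\pi$ of $\widetilde R'$ are $[\widetilde L,0]$, with $\widetilde L$ lower triangular. These rows of (13) read

$$\widetilde L\,[H_{11}',H_{21}']=[L+O_p(T^{-1/2}),\ O_p(T^{-1})].$$

Since $[H_{11}',H_{21}']$ has orthonormal rows, $\widetilde L\widetilde L'=LL'+O_p(T^{-1/2})$. The Cholesky factor is a smooth function of a positive definite matrix, so $\widetilde L=L+O_p(T^{-1/2})$. Consequently

$$K_T:=\sqrt T(H_{11}-I_r)=O_p(1),\qquad H_{21}=O_p(T^{-1}).$$

Orthogonality of $H$ gives $\|H_{12}\|_F^2=r-\|H_{11}\|_F^2=\|H_{21}\|_F^2$. Hence $H_{12}=O_p(T^{-1})$ and $H_{22}'H_{22}\to_pI_{m-r}$.

Multiplying (13) by $H$ on the right now yields

$$\Xi_1=E_1+\alpha K_T+o_p(1),\qquad \Xi_2=T\alpha H_{12}+E_2H_{22}+o_p(1)=O_p(1). \tag{14}$$

From $H_{11}'H_{11}=I_r-H_{21}'H_{21}$ we get $K_T+K_T'=o_p(1)$. Also $(\Xi_1)_\pi=\sqrt T(\widetilde L-L)$ is lower triangular, so $L^{-1}(E_1)_\pi+K_T$ is lower triangular up to $o_p(1)$. These two facts give $K_T=K(E_1)+o_p(1)$.

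Finally, $\widetilde G=\Theta'G\Theta$ with $\Theta=D_THD_T^{-1}=\operatorname{diag}(I_r,H_{22})+o_p(1)$. Part 2 of Lemma 2.1 completes the proof. □

### Proof of Lemma 3.1

In the variable $h=D(\vartheta-\theta)$, the criterion is the strictly convex function

$$f(h)=\|h-y\|_{J_T}^2+\sum_jw_j|h_j+d_j\theta_j|,\qquad w_j=\frac{\lambda_j/d_j}{|\check\theta_j|^\gamma}=\frac{\lambda_jd_j^{\gamma-1}}{|d_j\check\theta_j|^\gamma}.$$

The first form shows that $w_j\to_p0$ on $\mathcal A$. The second shows that $w_j\to_p\infty$ off $\mathcal A$.

Let $h^\circ$ minimize $f$ subject to $h_j=0$ off $\mathcal A$, and put $g=2J_T(h^\circ-y)$. The first-order conditions give $|g_j|\le w_j$ on $\mathcal A$, so $g_{\mathcal A}=o_p(1)$. The smallest eigenvalue of $(J_T)_{\mathcal A}$ is at least that of $J_T$. Therefore

$$h^\circ_{\mathcal A}=(J_T)_{\mathcal A}^{-1}(J_Ty)_{\mathcal A}+o_p(1)=O_p(1). \tag{15}$$

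It follows that $g=O_p(1)$, so w.p.a.1 $|g_j|<w_j$ for all $j\notin\mathcal A$. These are the remaining first-order conditions for $f$. On this event $h^\circ$ is the unrestricted minimizer $D(\widehat\theta-\theta)$. Thus $\widehat\theta_j=0$ off $\mathcal A$ w.p.a.1, while $\widehat\theta_j\to_p\theta_j\ne0$ on $\mathcal A$. □

### Proof of Theorem 3.1

By Section 2.2 we may fix $\pi$. The residual $(\Delta Y-\widetilde R'\widetilde S'Y_{-1})M$ is orthogonal to the rows of $Y_{-1}M$. Up to a constant, the first term of (2) is therefore

$$\big\|\operatorname{vec}\big((\rho'-\widetilde R')D_T\big)\big\|_{J_T}^2,\qquad J_T=\widetilde G\otimes\widetilde\Sigma_u^{-1}.$$

Apply Lemma 3.1 with $\theta=\operatorname{vec}R'$, $\widetilde\theta=\check\theta=\operatorname{vec}\widetilde R'$, $D=D_T\otimes I_m$ and $y=\operatorname{vec}\Xi$. Lemma 2.2 supplies the bounds. The tuning conditions follow from (4) where $d_j=\sqrt T$ and from (5) where $d_j=T$. This proves part 1. On the event $\widehat{\mathcal A}=\mathcal A$ the rank is $r$, because $\widehat R'$ has $r$ non-zero columns and a nonsingular triangular pivot block.

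The same two lemmas give

$$\sqrt T\operatorname{vec}(\widehat R'-R')_{\mathcal A}=J_{\mathcal A}^{-1}(J\operatorname{vec}\Xi_1)_{\mathcal A}+o_p(1)\to_d\zeta+\eta,\qquad \zeta=J_{\mathcal A}^{-1}(J\operatorname{vec}\mathcal E)_{\mathcal A}.$$

Since $\operatorname{Var}(J\operatorname{vec}\mathcal E)=J$, we have $\operatorname{Var}\zeta=J_{\mathcal A}^{-1}$. Since $\operatorname{Cov}(J\operatorname{vec}\mathcal E,\operatorname{vec}\mathcal E)=I$, the vector $\zeta$ is independent of the entries of $\mathcal E$ outside $\mathcal A$. The vector $\eta$ is a linear function of those entries alone. Indeed, if $X$ is supported on $\mathcal A$, then $X_\pi$ is lower triangular and $K(X)=0$. This proves part 2.

For part 3, note that $K(-\alpha K_0)=K_0$ for every skew-symmetric $K_0$. So $K(\mathcal E)$ is a nondegenerate Gaussian element of the space of skew-symmetric matrices. Hence $\eta=0$ almost surely if and only if $(J\operatorname{vec}(\alpha K_0))_{\mathcal A}=0$ for all such $K_0$. Finally, $J\operatorname{vec}(\alpha K_0)=\operatorname{vec}(\Sigma_u^{-1}\alpha K_0\Sigma_{z.x})$. □

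### Proof of Theorem 3.2

Up to a constant, the first term of (3) is $\|\sqrt T\operatorname{vec}(b-\widetilde B)\|_{J_T}^2$, where now $J_T=T^{-1}\Delta XC\Delta X'\otimes\widetilde\Sigma_u^{-1}\to_pJ^{lag}$. Moreover,

$$\widetilde B-\check B=\nu_T\widetilde B(\Delta XC\Delta X'+\nu_TI)^{-1}=o_p(T^{-1/2}).$$

So Lemma 3.1 applies with $D=\sqrt TI$ and $y=\sqrt T\operatorname{vec}(\widetilde B-B)$. By Lemma 2.1, $J_Ty\to_d\mathcal N(0,J^{lag})$, and both claims follow. □

## B Additional Results

### Proof of Proposition 4.1

Sufficiency is part of Theorem 3.1. For necessity, suppose that $\widehat{\mathcal A}=\mathcal A$ w.p.a.1, while $T^{\gamma-1}\lambda_T\le c_0$ along a subsequence. We work along this subsequence. By (4), $\gamma<1$.

On the event $\widehat{\mathcal A}=\mathcal A$, the minimizer is the point $h^\circ$ from the proof of Lemma 3.1. It is $O_p(1)$ by (15), which used only the weights on $\mathcal A$. Write it as an $m\times m$ matrix $[h_1,0]$. The right derivative of the criterion along $[h_1,\varepsilon\Xi_2]$ at $\varepsilon=0$ is nonnegative. Since $\widetilde G_{12}=o_p(1)$, this means

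$$2\operatorname{tr}\big(\Xi_2'\Sigma_u^{-1}\Xi_2H_{22}'G_2H_{22}\big)\le c_0\sum_{i,j}|\Xi_2(i,j)|^{1-\gamma}+o_p(1).$$

Let $\mathcal G_T$ be the event $\frac12I\prec G_2\prec2I$. On $\mathcal G_T$, up to an event of vanishing probability, the left side is at least a fixed positive multiple of $\|\Xi_2\|_F^2$. Hence there is a constant $c_1$ with $\mathbb P(\mathcal G_T,\ \|\Xi_2\|_F>c_1)\to0$.

By (14), (12) and (10),

$$\alpha_\perp'\Xi_2H_{22}'G_2\Lambda'=\frac1T\sum_t\Delta W_tW_{t-1}'+o_p(1).$$

Twice the trace of the right side is $\|W_T\|^2/T-\operatorname{tr}(\alpha_\perp'\Sigma_u\alpha_\perp)+o_p(1)$. So there is a constant $c_2$ with

$$\mathbb P\big(\mathcal G_T,\ \|W_T\|^2/T>c_2\big)\to0. \tag{16}$$

On the other hand, (10) and the argument for (9) give

$$\big(G_2,\ W_T/\sqrt T\big)\to_d\Big(\Lambda^{-1}\int_0^1\mathbb W\mathbb W'ds\,(\Lambda')^{-1},\ \mathbb W(1)\Big).$$

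Consider the continuous paths $w$ with $w(0)=0$ that satisfy

$$\tfrac12I\prec\Lambda^{-1}\int_0^1ww'\,ds\,(\Lambda')^{-1}\prec2I,\qquad \|w(1)\|^2>c_2 .$$

This set is open in the uniform norm. It is not empty: choose $\Lambda^{-1}w$ with orthonormal components in $L^2[0,1]$, and then alter $w$ on a short interval ending at $1$. Wiener measure gives positive mass to every nonempty open set of paths starting at zero. By the portmanteau theorem, the probability in (16) has a positive lower limit, which is a contradiction. □
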